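# Exact Stepsize Conditions for the Projected Subgradient Method for Paramonotone Equilibria and Sharp Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which nonincreasing, vanishing and nonsummable stepsizes $\beta_n$ force the iterates of the Mann–Krasnoselskii projected subgradient method to converge. For paramonotone equilibrium problems in $\mathbb R^d$, $d\ge2$, under the usual continuity and boundedness assumptions, the classical sufficient condition $\sum\beta_n^2<\infty$ is also necessary. For convex minimization with a bounded set of weak sharp minima in $\mathbb R^d$, $d\ge3$, the exact condition is weaker and depends on the dimension:
$$\sum_n\frac1n\big(\sqrt n\,\beta_n\big)^{2d/(d-2)}<\infty .$$
Without sharpness we prove only its necessity. In the plane, the exact condition for all convex problems with bounded solution set is $\beta_n=O(n^{-1/2})$. The standard stepsize $1/\sqrt n$ fails in $\mathbb R^3$: we construct a Lipschitz convex function, differentiable at every iterate, for which the iterates and their averages accumulate on a whole segment.

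**Keywords:** equilibrium problem, paramonotonicity, subgradient method, weak sharp minima, square summable stepsizes.

**AMS Subject Classification:** 65K15; 90C25; 47J25; 52A20.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $f:C\times H\to\mathbb R$ satisfy $f(x,x)=0$, with $f(x,\cdot)$ convex and continuous. The Equilibrium Problem (EP) [4] is to
$$\text{find } x\in C \text{ such that } f(x,x')\ge0\quad\forall x'\in C. \tag{1.1}$$
Its solution set is denoted by $EP(f)$, and $\partial_2f(x,x)$ is the subdifferential of $f(x,\cdot)$ at $x$. We call $f$ *paramonotone* if $f(x,x')\ge0$ implies $f(x',x)\le0$ on $C$, and
$$p\in EP(f),\ x\in C,\ f(p,x)=f(x,p)=0\ \Longrightarrow\ x\in EP(f).$$
The basic example is $f(x,x')=\varphi(x')-\varphi(x)$ with $\varphi$ convex, for which (1.1) is the minimization of $\varphi$ over $C$.

Santos and Scheimberg [13] solved paramonotone problems with one subgradient and one projection per step. With the Mann–Krasnoselskii averaging used by Yen, Muu and Huyen [16], the method reads as follows.

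**Algorithm 1. Projected Subgradient Algorithm**

**Step 0:** Choose $x_1\in C$.

**Step n:** Take any $\eta_n\in\partial_2f(x_n,x_n)$ and compute
$$\tau_n=\frac{\beta_n}{\max\{1,\|\eta_n\|\}},\qquad z_n=P_C(x_n-\tau_n\eta_n),\qquad x_{n+1}=(1-\lambda_n)x_n+\lambda_nz_n .$$

A sequence obtained in this way is called a *run*. We always assume that
$$1\ge\beta_1\ge\beta_2\ge\dots>0,\qquad \beta_n\to0,\qquad\sum\beta_n=\infty,\qquad 0<\lambda\le\lambda_n\le1. \tag{1.2}$$

Jolaoso, Mebawondu and Mewomo [11] combined Algorithm 1 with inertia and with a self adaptive step for a split variational inclusion. Their Algorithm 3 lists $\sum\beta_n^2=+\infty$ among its hypotheses. Their proof uses $\sum\beta_n^2<+\infty$, while their second experiment uses steps that are not square summable. The first condition is presumably a misprint, but it raises a basic question: *is square summability needed, and if not, what replaces it?*

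For convex minimization in $\mathbb R^d$ with bounded solution set, (1.2) already makes the distance to that set tend to zero; see Shor [15]. Convergence of the iterates themselves is classically proved under $\sum\beta_n^2<\infty$. This was done by Shepilov [14], by Alber, Iusem and Solodov [1] in Hilbert spaces (weak convergence), and in [3, 13, 16] for paramonotone problems. The condition excludes $\beta_n=1/\sqrt n$, the usual choice in complexity theory.

Hieu [9] showed that paramonotonicity cannot simply be dropped. Square summability can be avoided for smooth problems by adding an anchor [7]. Nonconvergence is known for the subgradient method on nonconvex functions [12], and for several other methods on convex functions [5]. We know of no earlier necessary and sufficient stepsize condition for convergence of the iterates.

Our aim is to find such conditions. For $3\le d<\infty$ consider the test
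$$\sum_{n=1}^\infty\frac1n\big(\sqrt n\,\beta_n\big)^{2d/(d-2)}<\infty. \tag{$T_d$}$$
It says that $(\beta_n)$ lies in the Lorentz space $\ell^{2,\,2d/(d-2)}$. Its endpoint cases are
$$(T_2):\ \sup_n\sqrt n\,\beta_n<\infty,\qquad\qquad (T_\infty):\ \sum_n\beta_n^2<\infty .$$
We prove the following, under (1.2).

| Class of problems | All runs on all problems of the class converge if and only if |
|---|---|
| Paramonotone EP in $\mathbb R^d$, $d\ge2$, as in Lemma 1(i) | $(T_\infty)$ |
| Convex minimization in $\mathbb R^2$, nonempty bounded solution set | $(T_2)$ |
| Convex minimization in $\mathbb R^d$, $d\ge3$, bounded set of weak sharp minima | $(T_d)$ |
| Lipschitz convex minimization in $\ell^2$, weak sharp minima | $(T_\infty)$ |

Sufficiency in the first and last rows is classical. For $d\ge3$, our general counterexample uses the freedom to choose a nonzero subgradient at a minimizer. For $\beta_n=1/\sqrt n$ in $\mathbb R^3$ we give a separate example in which every subgradient is unique and no iterate is a minimizer.

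The dimension enters as follows. The iterates bounce across the solution set, and each bounce can also move them along it. For a convex function, such a drift at a given scale removes a cap from a decreasing family of convex sets, built from the $\varepsilon$-subdifferentials at a solution. In codimension $m$ the depths of these caps must lie in $\ell^{(m+1)/2}$, and this restriction is optimal. For a paramonotone problem there is no such restriction.

Throughout, $d(x,S)$ is the distance from $x$ to $S$, $N_C$ is the normal cone, $\phi^*$ is the convex conjugate of $\phi$, and $t_+=\max\{t,0\}$.

## 2 Preliminaries

DEFINITION 1 [6]. Let $\varphi:H\to\mathbb R$ be convex and $S=\operatorname{argmin}_C\varphi\neq\emptyset$. Then $S$ is a set of *weak sharp minima* if there is $\kappa>0$ such that $\varphi(x)-\min_C\varphi\ge\kappa\,d(x,S)$ for all $x\in C$.

Every run satisfies $\|z_n-x_n\|\le\beta_n$ and, for $p\in C$,
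$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\lambda_n\tau_n\langle\eta_n,x_n-p\rangle+\lambda_n\beta_n^2. \tag{2.1}$$
The next two lemmas are known in essence [1, 13, 15]. We prove them in the form that we need.

**Lemma 1.** *Let $\sum\beta_n^2<\infty$. Every run converges in norm to a solution in each of the following cases:*

*(i) $H=\mathbb R^d$, $f$ is paramonotone and upper semicontinuous in its first variable, $\partial_2f(x,x)$ is bounded on bounded subsets of $C$, and $EP(f)\neq\emptyset$;*

*(ii) the problem is to minimize a Lipschitz convex function with weak sharp minima.*

*Proof.* Let $p\in EP(f)$. Since $\langle\eta_n,x_n-p\rangle\ge-f(x_n,p)\ge0$, (2.1) shows that the run is bounded and that $\limsup f(x_n,p)=0$. In case (i), some cluster point $\bar x$ has $f(\bar x,p)\ge0$. Then $f(\bar x,p)=f(p,\bar x)=0$, so $\bar x\in EP(f)$. Thus in both cases $\liminf d(x_n,EP(f))=0$. For $l\ge n$ and every solution $p$ we have $\|x_l-p\|^2\le\|x_n-p\|^2+\sum_{j\ge n}\beta_j^2$. Hence the run is Cauchy, and its limit is a solution. □

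**Lemma 2.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex, with $S=\operatorname{argmin}_C\varphi$ nonempty and bounded. Then $d(x_n,S)\to0$ for every run.*

*Proof.* Assume $\min_C\varphi=0$ and fix $\varepsilon>0$. By convexity and compactness there is $c>0$ such that $\varphi\ge2c$ on $\{x\in C:d(x,S)\ge\varepsilon\}$. Choose $r\in(0,c]$ with $\varphi\le c$ on the closed $r$-neighbourhood of $S$.

Let $d(x_n,S)\ge\varepsilon$ and $p=P_Sx_n$. The subgradient inequality at $p+r\eta_n/\|\eta_n\|$ gives $\langle\eta_n,x_n-p\rangle\ge c+r\|\eta_n\|$. By (2.1),
$$d(x_{n+1},S)^2\le d(x_n,S)^2-\lambda_n\beta_n(2r-\beta_n).$$
Since also $\|x_{n+1}-x_n\|\le\beta_n$, (1.2) gives $\limsup d(x_n,S)\le\varepsilon$. □

For $k\ge0$ put
$$I_k=\{n:2^{-k-1}<\beta_n\le2^{-k}\},\qquad b_k=\sum_{n\in I_k}\beta_n^2 .$$

**Lemma 3.** *For $2\le d\le\infty$, $(T_d)$ holds if and only if $(b_k)\in\ell^\rho$, where $\rho=d/(d-2)$ is the exponent conjugate to $d/2$.*

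*Proof.* Let $N_k=|I_0|+\dots+|I_k|$. Then $b_k\le4^{-k}N_k\le4\sum_{j\le k}4^{j-k}b_j$. By Young's inequality, $(b_k)\in\ell^\rho$ if and only if $(4^{-k}N_k)\in\ell^\rho$.

For $\rho<\infty$ the terms of the test are $n^{\rho-1}\beta_n^{2\rho}$. Their sum over $I_k$ lies between $c_\rho b_k^\rho$ and $(4^{-k}N_k)^\rho$, with $c_\rho>0$. For $\rho=\infty$ and $I_k\ne\emptyset$, $\max_{n\in I_k}n\beta_n^2$ lies between $b_k/4$ and $4^{-k}N_k$. □

The next lemma uses outer parallel bodies, a device familiar from Dudley's work on approximation of convex sets [8].

**Lemma 4.** *Let $K_0\supset K_1\supset\cdots$ be nonempty compact convex subsets of $\mathbb R^m$. The Hausdorff distances $a_j=d_H(K_j,K_{j+1})$ satisfy $\sum a_j^{(m+1)/2}<\infty$.*

*Proof.* Let $a_j>0$. There are $g\in K_j$ and a unit vector $e$ such that $\langle g-g',e\rangle\ge a_j$ for all $g'\in K_{j+1}$. With $\mathbb B$ the closed unit ball, the cap $\{g+w:w\in\mathbb B,\ \langle w,e\rangle>1-a_j\}$ lies in $(K_j+\mathbb B)\setminus(K_{j+1}+\mathbb B)$. Its volume is at least $c_m\min\{a_j,1\}^{(m+1)/2}$. These caps are disjoint subsets of $K_0+\mathbb B$. □

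We also need a converse.

**Lemma 5.** *Let $m\ge2$ and let $v_0$ be the first basis vector of $\mathbb R^m$. If $0<a_i\le1/2$ and $\sum_{i\ge1}a_i^{(m+1)/2}$ is small enough, there are vectors $v_1,v_2,\dots$ with nonnegative coordinates such that, for $1\le i<j$,*
$$1\le\|v_i\|\le2,\qquad \langle v_i,v_0\rangle\le\tfrac12\|v_i\|,\qquad \langle v_j,v_i\rangle\le\|v_i\|^2-a_i,\qquad \|v_i\|\le\|v_{i+1}\|+a_i. \tag{2.2}$$

*Proof.* By a diagonal argument it suffices to construct $v_1,\dots,v_N$ for each $N$. Let $\Omega$ be the set of unit vectors $e$ with nonnegative coordinates and $\langle e,v_0\rangle\le1/2$, with normalized surface measure. Put $G_{N+1}=1$ on $\Omega$. For $i=N,\dots,1$, let $e_i$ minimize $G_{i+1}$ on $\Omega$, and set
$$\mu_i=G_{i+1}(e_i)\ge1,\qquad v_i=(\mu_i+a_i)e_i,\qquad G_i=\max\{G_{i+1},\langle v_i,\cdot\rangle\}.$$

Then $0\le G_i-G_{i+1}\le(\langle v_i,\cdot\rangle-\mu_i)_+\le a_i$. This difference vanishes outside $\{e:\langle e,e_i\rangle\ge1-a_i\}$, a set of measure at most $C_ma_i^{(m-1)/2}$. A minimum does not exceed a mean, so
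$$\mu_i\le1+C_m\sum_ja_j^{(m+1)/2}\le3/2 .$$
Finally, $\langle v_j,e_i\rangle\le\mu_i$ for $j>i$, and $\mu_i\le G_{i+1}(e_{i+1})=\|v_{i+1}\|$. This gives (2.2). □

## 3 Main results

We first prove convergence for minimization problems, under the following assumption.

**Assumption 1.**

*(A1) $2\le d<\infty$, $\varphi:\mathbb R^d\to\mathbb R$ is convex, and $S=\operatorname{argmin}_C\varphi$ is nonempty and bounded.*

*(A2) Either $S$ is a set of weak sharp minima, or $d=2$.*

Given a subspace $V\subset\mathbb R^d$, we write points as $x=u+y$ with $u\in V$ and $y\perp V$. We write subgradients as $g=g_V+g_\perp$. The key estimate says that the component of a subgradient along the solution set pulls towards an interior point, up to an error that is small on most scales.

**Lemma 6.** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex and vanish on $\{u\in V:\|u\|\le r\}$, where $V\ne\{0\}$ and $r>0$. For all $U,R>0$ there is a nonnegative sequence $(\omega_k)_{k\ge0}\in\ell^{d/2}$ such that*
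$$\langle g_V,u\rangle\ge\tfrac r4\|g_V\|-\omega_k2^{-k} \tag{3.1}$$
*whenever $g\in\partial\phi(u+y)$, $\|u\|\le U$ and $\|y\|\le R2^{-k}$.*

*Proof.* Since $\phi$ vanishes on the ball,
$$\phi^*(g)\ge r\|g_V\|\quad\text{for all }g. \tag{3.2}$$
Let $T>0$ bound $\phi^*(g)=\langle g,x\rangle-\phi(x)$ for all $g\in\partial\phi(x)$ with $\|u\|\le U$ and $\|y\|\le R$. The sets
$$K_j=\{g_\perp:\phi^*(g)\le T2^{-j}\},\qquad j\ge0,$$
are nonempty, compact, convex and decreasing. They lie in a space of dimension at most $d-1$. Fix an integer $M$ with $2^{M}\ge4(1+U/r)$. By Lemma 4 and the triangle inequality, $a_j:=d_H(K_j,K_{j+M})$ belongs to $\ell^{d/2}$.

Take $x=u+y$, $g$ and $k$ as in the statement, and put $t=\phi^*(g)$. If $t=0$, then $g_V=0$ and (3.1) is trivial. Otherwise $T2^{-j-1}<t\le T2^{-j}$ for some $j\ge0$. There is $g'$ with
$$t':=\phi^*(g')\le2^{1-M}t,\qquad \|g_\perp-g'_\perp\|\le a_j .$$
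From $\langle g,x\rangle-t=\phi(x)\ge\langle g',x\rangle-t'$ and (3.2) we obtain
$$\langle g_V,u\rangle\ge t-t'(1+U/r)-a_j\|y\|\ge t/2-Ra_j2^{-k}.$$
If $t\ge4Ra_j2^{-k}$, this is at least $t/4\ge r\|g_V\|/4$, as required.

In the remaining case $2^{k-j}<8Ra_j/T$, and (3.2) gives
$$\tfrac r4\|g_V\|-\langle g_V,u\rangle\le(\tfrac14+U/r)\,T2^{-j}.$$
Hence (3.1) holds with
$$\omega_k=(\tfrac14+U/r)\,T\sup\{2^{k-j}:j\ge0,\ 2^{k-j}<8Ra_j/T\},$$
where $\sup\emptyset=0$. For fixed $j$, the admissible numbers $2^{k-j}$ are distinct powers of two below $8Ra_j/T$. Summing geometric series gives $\sum_k\omega_k^{d/2}\le\mathrm{const}\cdot\sum_ja_j^{d/2}<\infty$. □

**Theorem 1.** *Suppose that Assumption 1 and $(T_d)$ hold. Then every run of Algorithm 1 for minimizing $\varphi$ over $C$ converges to a point of $S$.*

*Proof.* By L*emma 2*, the sequences $(x_n)$ and $(z_n)$ are bounded, and we may assume that $S$ is not a singleton. Normalize so that $0$ is in the relative interior of $S$ and $\varphi(0)=0$. Let $V=\operatorname{span}S$, and choose $r>0$ such that $S$ contains the closed $r$-ball of $V$. Let $U$ bound $\|x_n\|$ and $\|z_n\|$, and let $L$ bound $\|\eta_n\|$.

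For a fixed $n$, abbreviate
$$x=x_n=u+y,\quad z=z_n=u'+y',\quad \tau=\tau_n,\quad\eta=\eta_n,\quad \nu=(x-z)/\tau-\eta .$$
Then $\nu\in N_C(z)$ and $\|\nu\|\le\|\eta\|\le L$. Thus $\nu$ is a subgradient at $z$ of $L\,d(\cdot,C)$, a function that vanishes on $S$. Put $\gamma=\|\eta_V\|+\|\nu_V\|$, so that $\|u'-u\|\le\tau\gamma$.

For a constant $R>1$, to be fixed in Claim 1, define the convex functions
$$\Psi_n(u+y)=\|u\|^2+\max\{\|y\|^2,R^2\beta_n^2\}.$$

*Claim 1: If $R$ and $n$ are large and $\|y'\|>R\beta_n$, then $\Psi_n(z)\le\Psi_n(x)-r\tau\gamma$.*

Here $\|y\|>(R-1)\beta_n$, $\Psi_n(z)=\|z\|^2$ and $\Psi_n(x)\ge\|x\|^2$. Testing the subgradient inequalities on the $r$-ball of $V$ gives
$$\langle\eta,x\rangle\ge\varphi(x)+r\|\eta_V\|,\qquad \langle\nu,z\rangle\ge r\|\nu_V\|. \tag{3.3}$$

Suppose first that the minima are weakly sharp. Squaring $z+\tau\nu=x-\tau\eta$ and using (3.3), we get
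$$\|z\|^2\le\|x\|^2-2r\tau\gamma-2\tau\varphi(x)+\tau L\beta_n .$$
Since $\varphi(x)\ge\kappa\|y\|$, it suffices to take $R\ge1+L/\kappa$.

Suppose instead that $d=2$. Since $y'\neq0$, the space $V^\perp$ is a line. Choose $\bar\eta\in\partial\varphi(0)\cap(-N_C(0))$; necessarily $\bar\eta\perp V$. Put $g=\eta-\bar\eta$. By (3.3),
$$\langle g,x\rangle\ge r\|g_V\|=r\|\eta_V\|,\qquad\langle\nu+\bar\eta,z\rangle\ge r\|\nu_V\| .$$
Because $V^\perp$ is a line,
$$\|g_\perp\|\,\|y\|=|\langle g,x\rangle-\langle g_V,u\rangle|\le(1+U/r)\langle g,x\rangle .$$
Therefore, for large $R$ and $n$,
$$\tau\|g\|^2\le(L+\|\bar\eta\|)\Big(\frac{\beta_n}r+\frac{1+U/r}{R-1}\Big)\langle g,x\rangle\le\langle g,x\rangle .$$
Squaring $z+\tau(\nu+\bar\eta)=x-\tau g$ now proves the claim.

*Claim 2: There is a nonnegative $(\omega_k)\in\ell^{d/2}$ such that, for all large $n$,*
$$\Psi_n(z)\le\Psi_n(x)-\tfrac r4\tau\gamma+4\omega_k\beta_n^2,\qquad\text{where } n\in I_k. \tag{3.4}$$

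By Claim 1 we may assume $\|y'\|\le R\beta_n$, so that $\|y\|\le(R+1)\beta_n$. Apply Lemma 6, with $R+1$ in place of $R$, to $\varphi$ and to $L\,d(\cdot,C)$. Let $(\omega_k)$ be the sum of the two resulting sequences. Squaring $u'+\tau\nu_V=u-\tau\eta_V$ yields
$$\begin{aligned}\|u'\|^2&\le\|u\|^2-2\tau\langle\eta_V,u\rangle-2\tau\langle\nu_V,u'\rangle+\tau^2\|\eta_V\|^2\\&\le\|u\|^2-\tfrac r2\tau\gamma+2\tau\omega_k2^{-k}+\beta_n\tau\gamma .\end{aligned}$$
The second term of $\Psi_n$ takes its least possible value at $z$, and $\tau2^{-k}\le2\beta_n^2$. Hence (3.4) holds once $\beta_n\le r/4$.

*Claim 3: The run converges.*

Write $x_n=u_n+y_n$. Since $\Psi_n$ is convex and $\Psi_{n+1}\le\Psi_n$, (3.4) gives
$$\Psi_{n+1}(x_{n+1})\le\Psi_n(x_n)-\tfrac r4\|u_{n+1}-u_n\|+4\omega_k\beta_n^2 .$$
By Lemma 3 and Hölder's inequality, $\sum_k\omega_kb_k<\infty$. Therefore $\sum\|u_{n+1}-u_n\|<\infty$. By Lemma 2, $y_n\to0$ and the limit lies in $S$. □

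We next show that the test cannot be weakened.

**Theorem 2.** *Let $3\le d\le\infty$, where $\mathbb R^\infty$ means $\ell^2$. Let $(\beta_n)$ and $(\lambda_n)$ satisfy (1.2), and suppose that $(T_d)$ fails. Then there is a Lipschitz convex function on $C=\mathbb R^d$, with a compact segment of weak sharp minima, for which some run of Algorithm 1 does not converge, even weakly. All subgradients used by this run are nonzero.*

*Proof.* Put $h_n=\lambda_n\beta_n$. It suffices to find an $L$-Lipschitz example $\varphi$ for the recursion
$$x_{n+1}=x_n-h_n\eta_n,\qquad\eta_n\in\partial\varphi(x_n). \tag{3.5}$$
Indeed, $(x_n/L)$ is then a run of Algorithm 1 for the $1$-Lipschitz function $\varphi(L\,\cdot)/L^2$.

Let $b_k'$ be the sum of $\beta_n^2$ over the even $n\in I_k$. Since the steps are nonincreasing, $2b_k'\ge b_k-4^{-k}$. Fix an integer $M$ with $2^M\ge60/\lambda$. By Lemma 3, there is a progression $k_i=k_0+Mi$ such that $(b'_{k_i})_{i\ge1}\notin\ell^\rho$.

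Let $d<\infty$. By duality there is a nonnegative $(a_i)\in\ell^{d/2}$ with
$$\sum_ia_ib'_{k_i}=\infty. \tag{3.6}$$
Replace $a_i$ by a small multiple of $\sum_j2^{-|i-j|}a_j$. Then (3.6) persists, $0<a_{i+1}\le2a_i$, and Lemma 5 applies with $m=d-1$. If $d=\infty$, take instead $a_i=1/2$ and let $v_0,v_1,\dots$ be the standard basis of $\ell^2$. In both cases (2.2) and (3.6) hold.

Write $x=(u,y)\in\mathbb R\times\mathbb R^{d-1}$ and put $\delta_i=\lambda a_i2^{-k_i}/10$. For numbers $s_i\in[-1,1]$, to be chosen below, define
$$\ell_0(u,y)=\langle v_0,y\rangle,\qquad \ell_i(u,y)=\langle v_i,y\rangle-\delta_i(3+s_iu)\quad(i\ge1),$$
$$\varphi(u,y)=\max\Big\{\tfrac12\|y\|,\ \tfrac2\lambda\|y^-\|,\ |u|-2,\ \sup_{i\ge0}\ell_i(u,y)\Big\}.$$
Here $y^-$ is the coordinatewise negative part of $y$. The function $\varphi$ is convex and Lipschitz. It vanishes on $S=[-2,2]\times\{0\}$ and satisfies $\varphi\ge d(\cdot,S)/3$.

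*Claim 1: Let $|u|\le2$. Then $\varphi=\ell_0$ at $(u,h_nv_0)$ for all $n$, and $\varphi=\ell_i$ at $(u,h_nv_i)$ for $i\ge1$ and $n\in I_{k_i}$.*

The first statement follows from $\langle v_j,v_0\rangle\le1$. For the second, $5\delta_i\le a_ih_n$, so at this point
$$\ell_i\ge h_n(\|v_i\|^2-a_i)\ge\tfrac12h_n\|v_i\| .$$
By (2.2), $\ell_i$ thus dominates the first three terms of the maximum, $\ell_0$, and every $\ell_j$ with $j>i$.

For $1\le j<i$ we have $\|v_j\|-\|v_i\|\le2^{i-j}a_j$ and $a_i\le2^{i-j}a_j$. Hence
$$\ell_j-\ell_i\le3\cdot2^{i-j}a_jh_n-\delta_j\le3\cdot2^{1-M}a_j2^{-k_j}-\delta_j\le0 .$$

*Claim 2: For suitable $(s_i)$, the recursion (3.5) has a divergent solution.*

Start at $x_1=0$ and proceed two steps at a time. Let $n$ be even, and suppose $x_{n-1}=(u,0)$ with $|u|\le2$. Let $i\ge1$ be the index with $n\in I_{k_i}$, and put $i=0$ if there is none.

Since $h_n/h_{n-1}\le1/\lambda$ and $\varphi\ge\frac2\lambda\|y^-\|$, the vector
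$$\eta_{n-1}=\big(0,-(h_n/h_{n-1})v_i\big)$$
is a subgradient at $x_{n-1}$. It leads to $x_n=(u,h_nv_i)$. By Claim 1 we may take $\eta_n=\nabla\ell_i$. Then $x_{n+1}=(u+h_n\delta_is_i,0)$ if $i\ge1$, and $x_{n+1}=(u,0)$ if $i=0$.

The block $I_{k_i}$ therefore moves $u$ monotonically by $s_iD_i$, where
$$D_i=\delta_i\sum_{n\in I_{k_i},\ n\text{ even}}h_n\ge\frac{\lambda^2}{10}a_ib'_{k_i}.$$
Choose $|s_i|\le1$ so that $|s_i|D_i=\min\{D_i,1\}$. These numbers have infinite sum by (3.6). Use positive signs until a block ends with $u\ge1$, then negative signs until a block ends with $u\le-1$, and so on. Then $|u|\le2$ throughout, and the first coordinate diverges. Claim 1 holds for every choice of $(s_i)$, so this choice is not circular. □

It remains to treat the plane. There, paramonotone problems and minimization problems behave differently, and divergence occurs from every starting point.

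**Theorem 3.** *Let $C=[-1,1]^2$ and $S=[-1,1]\times\{0\}$, and assume (1.2).*

*(a) If $\sum\beta_n^2=\infty$, there is a continuous paramonotone bifunction $f$ with $EP(f)=S$ that has property (D) below. Moreover, the operator $x\mapsto\partial_2f(x,x)$ is bounded, monotone and paramonotone on $C$ in the sense of [10].*

*(b) If $\sup\sqrt n\,\beta_n=\infty$, there is a convex $\varphi:\mathbb R^2\to\mathbb R$, with $S$ as its set of weak sharp minima over $C$, that has property (D).*

*(D) Every run with $\|\eta_n\|\ge1$ for all $n$ diverges. This inequality is automatic when $x_n\notin S$, and it can always be arranged when $x_n\in S$.*

*Proof.* Let $s_k=(-1)^k$ and $q_k(u)=3-\frac12(u-s_k)^2$, so that $1\le q_k\le3$ on $[-1,1]$. A sequence $1=\delta_0>\delta_1>\dots\to0$ will be chosen below. For (a), set
$$\mathcal L(u,y)=|y|+\tfrac12y^2+\sum_{k\ge1}8^{-k}(|y|-\delta_k)_+\,q_k(u),$$
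$$f\big((u,y),(u',y')\big)=\mathcal L(u,y')-\mathcal L(u',y).$$
For (b), set
$$\varphi(u,y)=|y|+\sum_{k\ge1}8^{-k}\big(|y|-\delta_kq_k(u)\big)_+ .$$

Both $\mathcal L$ and $\varphi$ vanish on $S$ and dominate $|y|$ on $C$. This gives the solution sets, the sharpness, and, since $f(x,x')=-f(x',x)$ on $C$, the paramonotonicity of $f$. In both cases the set of subgradients at every point of $S$ is $\{0\}\times[-1,1]$.

For $x=(u,y)\in C$, the function $f(x,\cdot)$ is the sum of a strictly convex function of $y'$ and a convex function of $u'$, and the latter is strictly convex if $y\ne0$. So the operator in (a) is monotone, and its monotonicity inequality is strict unless the two points coincide or both lie in $S$. It is constant on $S$, hence paramonotone.

Now consider a run as in (D), with $x_n=(u_n,y_n)$ and $\eta_n=(\eta_n^u,\eta_n^y)$. The series can be subdifferentiated term by term, which gives
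$$1\le|\eta_n^y|\le3,\qquad y_n\eta_n^y\ge0,\qquad \eta_n^u=\sum_{j\ge1}c_{j,n}(u_n-s_j).$$
In case (a), $c_{j,n}=8^{-j}(|y_n|-\delta_j)_+$. In case (b), $0\le c_{j,n}\le8^{-j}\delta_j$, with the lower value if $|y_n|<\delta_j$ and the upper value if $|y_n|>3\delta_j$.

It follows that $x_n-\tau_n\eta_n\in C$ and $\|\eta_n\|\le4$. With $c=\lambda/8$ we thus have
$$x_{n+1}=x_n-h_n\eta_n,\qquad 2c\beta_n\le h_n\le\beta_n .$$
Moreover $|y_n|\le Y_n$, where $Y_1=1$ and $Y_{n+1}=\max\{Y_n-2c\beta_n,\beta_n\}$. The sequence $(Y_n)$ tends to zero and depends neither on the run nor on $(\delta_k)$.

Choose inductively successive finite intervals of indices $J_k$, and numbers $\delta_k$, such that
$$Y_n<\delta_{k-1}\ \ (n\in J_k),\qquad \sum_{J_k}\beta_n^2\ge1+\frac{80\cdot8^k}{c^2},\qquad \delta_k\le\frac c4\min_{J_k}\beta_n,\qquad \varepsilon_k\sum_{J_k}\beta_n\le\frac1{20}.$$
Here $\varepsilon_k=\delta_k$ in case (a), and we simply take $\delta_k$ small. In case (b), $\varepsilon_k=\delta_{k+1}$. There $(b_l)$ is unbounded by Lemma 3, so we take for $J_k$ a sufficiently late dyadic block $I_l$ with $b_l$ large, and put $\delta_k=\frac c4\min_{J_k}\beta_n$.

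*Claim 1: $\sum_{n\in J_k}h_nc_{k,n}\ge10$.*

Since $|y_{n+1}-y_n|\ge2c\beta_n$, at least one of any two consecutive indices satisfies $|y_n|\ge c\beta_n$. The sum of $\beta_n^2$ over such indices in $J_k$ is therefore at least $\frac12(\sum_{J_k}\beta_n^2-1)\ge40\cdot8^k/c^2$. For each of them, $c_{k,n}\ge8^{-k}c\beta_n/8$ in both cases. The claim follows from $h_n\ge2c\beta_n$.

*Claim 2: $s_ku_n>1/2$ at the first index after $J_k$.*

For $n\in J_k$ we have $c_{j,n}=0$ for $j<k$, and $\sum_{j>k}c_{j,n}\le c_{k,n}/7+\varepsilon_k$. Hence $w_n=1-s_ku_n\in[0,2]$ satisfies
$$w_{n+1}-\tfrac27\le(1-h_nc_{k,n})\big(w_n-\tfrac27\big)+2\beta_n\varepsilon_k .$$
By Claim 1, after $J_k$ we have $w_n\le\frac27+2e^{-10}+\frac1{10}<\frac12$.

The signs $s_k$ alternate, so the run diverges. □

## 4 Applications and examples

### 4.1 Exact stepsize conditions

**Corollary 1.** *Under (1.2), the four equivalences in the table of Section 1 hold.*

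*Proof.* Sufficiency follows from Lemma 1 and Theorem 1. Necessity follows from Theorems 2 and 3. For $d>2$, the example of Theorem 3(a) is placed on $C\times\{0\}\subset\mathbb R^d$, with $f$ independent of the added coordinates. □

*Example 1.* Let $\beta_n=n^{-1/2}(\log(n+2))^{-s}$ with $s\ge0$. Convergence is guaranteed:

- for convex problems in the plane with bounded solution set, for every $s\ge0$;
- for convex problems in $\mathbb R^d$, $d\ge3$, with a bounded set of weak sharp minima, exactly when $s>\frac12-\frac1d$;
- for paramonotone equilibrium problems in $\mathbb R^d$, $d\ge2$, as in Lemma 1(i), exactly when $s>\frac12$.

*Remark 1.* Take $B_1=B_2=0$ in Algorithm 3 of [11], with no inertia, exact subgradients and $\rho_n=1$. It then becomes Algorithm 1. By Theorem 3(a), no nonincreasing vanishing sequence with $\beta_1\le1$ and $\sum\beta_n^2=\infty$ makes this version converge on all problems of the class studied there.

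### 4.2 The stepsize $1/\sqrt n$ in three dimensions

The runs in Theorem 2 return to the solution set and leave it again by a choice of subgradient. The next result shows that the failure of the standard stepsize does not depend on that freedom.

**Theorem 4.** *There are a Lipschitz convex function $\varphi$ on $\mathbb R^3$, with a compact segment of weak sharp minima, and a sequence satisfying*
$$x_{n+1}=x_n-\frac1{\sqrt n}\nabla\varphi(x_n),\qquad n\ge1,$$
*such that $\varphi$ is affine and nonconstant near each $x_n$, and the set of cluster points of $(x_n)$ is a nondegenerate segment. The arithmetic means and the stepsize-weighted means of $(x_n)$ have the same cluster points.*

*Proof.* Let $\beta_n=n^{-1/2}$ and $\sigma_n=\beta_n-\beta_{n+1}+\beta_{n+2}-\cdots$. Then $\sigma_n+\sigma_{n+1}=\beta_n$. Since $(\beta_n)$ is strictly convex, $(\sigma_n)$ is strictly decreasing, and so $\sigma_{n+1}<\beta_n/2<\sigma_n$.

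Consider the spiral
$$v_k=(1+k^{-1/2})(\cos\sqrt k,\ \sin\sqrt k),\qquad A_k=\langle v_k-v_{k+1},v_k\rangle\sim\frac1{8k},$$
for $k\ge k_0$, where $k_0$ is large. We have
$$|\langle v_j,v_k\rangle|\le\|v_k\|^2-A_k\qquad(j>k). \tag{4.1}$$
Indeed, if $\sqrt j-\sqrt k\le1$, then $0\le\langle v_j,v_k\rangle\le\langle v_{k+1},v_k\rangle$. Otherwise $\|v_k\|-\|v_j\|\ge1/(2k)>A_k$.

Put $n_k=100^k$ for $k\ge k_0$, and $n_{k_0-1}=0$. Define
$$\mu_k=\frac{\sigma_{n_k+1}}{\beta_{n_k}}\in(0.4,\,0.5),\qquad w_k=(1-\mu_k)v_k+\mu_kv_{k+1},\qquad E_k=\sigma_{n_k}A_k,\qquad\delta_k=\frac{E_k}{40}.$$

We first prescribe the sequence $x_n=(u_n,y_n)\in\mathbb R\times\mathbb R^2$, with $u_1=0$. For $n_{k-1}<n\le n_k$, let
$$y_n=(-1)^n\sigma_nv_k,\qquad u_{n+1}=\begin{cases}u_n+\beta_n\delta_ks_k,&n<n_k,\\ u_n,&n=n_k,\end{cases}$$
where $s_k=\pm1$. Then
$$\frac{x_n-x_{n+1}}{\beta_n}=\begin{cases}(-\delta_ks_k,\ (-1)^nv_k),&n_{k-1}<n<n_k,\\ (0,\ (-1)^nw_k),&n=n_k.\end{cases} \tag{4.2}$$
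The $k$th block moves $u$ by an amount of exact order $1/k$. Start with a positive sign, and reverse it each time a block ends with $s_ku\ge1$. Then $|u_n|\le2$, and the set of cluster points is $[-1,1]\times\{0\}$.

Now define
$$\ell_k=|\langle v_k,y\rangle|-t_k(u),\qquad t_k(u)=(0.1+\mu_k)E_k+\delta_ks_k(u-u_{n_k-1}),$$
$$\ell_k'=|\langle w_k,y\rangle|-0.1E_k,\qquad \varphi=\max\Big\{\tfrac12\|y\|,\ |u|-2,\ \sup_{k\ge k_0}\ell_k,\ \sup_{k\ge k_0}\ell_k'\Big\}.$$
For $|u|\le2$ we have $0.4E_k\le t_k(u)\le0.7E_k$. Thus $\varphi$ is convex and Lipschitz, and $[-2,2]\times\{0\}$ is its set of weak sharp minima.

We compare the terms of the maximum at $x_n$, where $n_{k-1}<n\le n_k$. First,
$$\ell_k-\ell_k'=\mu_kA_k(\sigma_n-\sigma_{n_k})+\delta_ks_k(u_{n_k-1}-u_n).$$
This is positive for $n<n_k$ and negative for $n=n_k$.

Next, $\ell_k\ge\sigma_n\|v_k\|^2-0.7E_k$, which exceeds the first two terms of the maximum. For $j>k$, (4.1) gives
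$$\max\{\ell_j,\ell_j'\}\le\sigma_n\|v_k\|^2-E_k\le\ell_k-0.3E_k .$$

Finally let $k_0\le j<k$. Then $\sigma_n\le10^{-(k-j-1)}\sigma_{n_j}$ and $\|v_j\|-\|v_k\|\le\frac12(k-j)j^{-3/2}$. Also $E_k\le E_j/9$, because $E_{j+1}/E_j\to1/10$. For large $k_0$ it follows that
$$\begin{aligned}\max\{\ell_j,\ell_j'\}-\ell_k&\le\sigma_n\|v_k\|(\|v_j\|-\|v_k\|)+0.7E_k-0.1E_j\\&\le j^{-3/2}\sigma_{n_j}-0.02E_j<0 .\end{aligned}$$

All terms of the maximum share one Lipschitz constant. Hence, near $x_n$, $\varphi$ equals $\ell_k$ if $n<n_k$ and $\ell_k'$ if $n=n_k$. It is affine there, and its gradient is the right side of (4.2).

For the means, note that $y_n\to0$ and $|u_{n+1}-u_n|=o(1/n)$. Let $W_n$ be the sum of the first $n$ weights. The mean of $u_1,\dots,u_n$ differs from $u_n$ by $W_n^{-1}\sum_{j<n}W_j(u_{j+1}-u_j)$. This tends to zero both for $W_n=n$ and for $W_n=\sum_{j\le n}\beta_j$. □

## 5 Conclusions

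Among nonincreasing, vanishing and nonsummable stepsizes, square summability is exactly what the projected subgradient method needs on paramonotone equilibrium problems, already in the plane. Convex minimization with a bounded set of weak sharp minima needs strictly less, and the exact condition $(T_d)$ changes with every dimension. The stepsize $1/\sqrt n$ guarantees convergence for convex problems with bounded solution set in dimension two, but not in dimension three.

For $d\ge3$ and convex functions without weak sharp minima, we have proved only that $(T_d)$ is necessary. The exact condition for that class remains to be determined, as does the effect of inertia and of additional split constraints.

## References

[1] Ya.I. Alber, A.N. Iusem and M.V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Mathematical Programming*, **81**:23–35, 1998.

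[2] H.H. Bauschke and P.L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Second edition, Springer, 2017. (General reference for the convex analysis used above.)

[3] J.Y. Bello Cruz and A.N. Iusem. Convergence of direct methods for paramonotone variational inequalities. *Computational Optimization and Applications*, **46**:247–263, 2010.

[4] E. Blum and W. Oettli. From optimization and variational inequalities to equilibrium problems. *The Mathematics Student*, **63**:123–145, 1994.

[5] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, **195**:553–603, 2022.

[6] J.V. Burke and M.C. Ferris. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, **31**:1340–1359, 1993.

[7] V. Colao and K.R. Foglia. On the convergence of HalpernSGD. arXiv:2601.18906, 2026.

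[8] R.M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, **10**:227–236, 1974.

[9] D.V. Hieu. Projection methods for solving split equilibrium problems. arXiv:1904.07600, 2019.

[10] A.N. Iusem. On some properties of paramonotone operators. *Journal of Convex Analysis*, **5**:269–278, 1998.

[11] L.O. Jolaoso, A.A. Mebawondu and O.T. Mewomo. Inertial Mann-Krasnoselskii algorithm with self adaptive stepsize for split variational inclusion problem and paramonotone equilibria. *Mathematical Modelling and Analysis*, **27**(2):179–198, 2022.

[12] R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. *Mathematics of Operations Research*, **47**:3184–3206, 2022.

[13] P. Santos and S. Scheimberg. An inexact subgradient algorithm for equilibrium problems. *Computational & Applied Mathematics*, **30**(1):91–107, 2011.

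[14] M.A. Shepilov. Method of the generalized gradient for finding the absolute minimum of a convex function. *Cybernetics*, **12**:547–553, 1976.

[15] N.Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[16] L.H. Yen, L.D. Muu and N.T.T. Huyen. An algorithm for a class of split feasibility problems: application to a model in electricity production. *Mathematical Methods of Operations Research*, **84**:549–565, 2016.
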